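# Exact Lipschitzian Bounds for Parametric Variational Inequalities over Generalized Polyhedra in Arbitrary Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compute exact Lipschitzian bounds for solution maps to variational inequalities over generalized polyhedra. The decision and parameter spaces are arbitrary real Banach spaces, and the base mapping is strictly differentiable at the reference point. Under a nondegeneracy condition weaker than surjectivity of the parameter derivative, the Lipschitz-like property is equivalent to a finite-codimension condition together with finitely many kernel conditions. Its exact bound is then the maximum of finitely many norms of convex processes. This removes the reflexivity, closed range, linear independence, and qualification assumptions from a theorem of Ban, Mordukhovich and Song. It also shows that their kernel well-posedness assumption is necessary, and replaces their lower estimate of the bound by an equality. Without nondegeneracy, the bound need not be determined by first-order data. We identify the data for which it is finite for every base mapping. For such data we compute it for each base mapping and find its least and greatest values. The nondegenerate result is also proved for polyhedra with affinely moving right-hand sides.

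**Keywords:** variational inequalities, generalized polyhedra, Banach spaces, Lipschitz-like property, exact Lipschitzian bound, convex processes

## 1 Introduction

Following Robinson [20], we write a parametric variational inequality as the generalized equation

$$0\in f(p,x)+N(x;\Theta).\tag{1.1}$$

Here $f\colon Z\times X\to X^*$ is the base mapping, $X$ and $Z$ are Banach spaces, and $N(\cdot;\Theta)$ is the normal cone mapping of convex analysis. The set $\Theta$ is a *generalized polyhedron*

$$\Theta:=\{x\in X\mid Ax=b,\ \langle x_i^*,x\rangle\le c_i\ \text{ for } i\in I\},\tag{1.2}$$

where $I$ is finite and $A$ is a bounded linear operator into a Banach space. Let $S(p)$ be the solution set of (1.1). We ask when $S$ is Lipschitz-like around a point $(\bar p,\bar x)$ of its graph, and what its exact Lipschitzian bound $\operatorname{lip}S(\bar p,\bar x)$ is. Put $B:=\nabla_pf(\bar p,\bar x)$ and $M:=\nabla_xf(\bar p,\bar x)$.

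In finite dimensions and under canonical perturbations, Dontchev and Rockafellar [9] characterized this property by the critical face condition and proved it equivalent to strong regularity. Ioffe [14] gave another proof, and Ma and Sun [16] extended the equivalence to $C^2$-cone reducible sets. Moving polyhedra are treated in [15], and exact bounds for convex quadratic programs in [7]. For nonsurjective $B$, Gfrerer and Outrata [12] found a directional sufficient condition, developed further in [4]. All these results are finite-dimensional.

In reflexive spaces, Henrion, Mordukhovich and Nam [13] treated ordinary polyhedra, and Ban, Mordukhovich and Song [2] treated the sets (1.2). Related coderivative results for perturbed polyhedra appear in [3, 18]. The stability theorems of [2] assume that $A$ has closed range and that $B$ is surjective. Theorem 5.3 there also requires $\dim Z<\infty$, which then forces $\dim X<\infty$. The infinite-dimensional result, Theorem 5.7, needs linear independence of the active functionals, a qualification condition, and kernel well-posedness. It estimates $\operatorname{lip}S(\bar p,\bar x)$ only from below.

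Our goal is an exact theory in arbitrary Banach spaces, for $f$ strictly differentiable at $(\bar p,\bar x)$. Let $\mathcal C$ be the finite family of critical cones that occur near the reference point.

* **Theorem 5.3** assumes only the nondegeneracy condition (5.6), which holds if $B$ is surjective. It shows that $S$ is Lipschitz-like if and only if $M(C)+C^\circ=X^*$ for all $C\in\mathcal C$, and that
$$\operatorname{lip}S(\bar p,\bar x)=\max_{C\in\mathcal C}\ \sup_{\|q\|\le1}\ \inf\{\|v\|\mid v\in C,\ -Bq-Mv\in C^\circ\}.$$
* **Theorem 5.5** allows any $B$. Under three pointbased conditions it gives the exact bound for each $f$, and its least and greatest values over all $f$ with the same first-order data. If one of the conditions fails, some $C^\infty$ mapping with these data has an infinite bound.
* **Theorem 5.8** extends the nondegenerate result to affinely moving right-hand sides, without linear independence.

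In finite dimensions, the conditions of Theorem 5.5 amount to the sufficient condition of [12, Corollary 4.5], evaluated by [12, Theorem 2.12]. If they fail and $f$ is neither affine nor nondegenerate, our results do not decide the property for that particular $f$. Example 5.7 shows that first-order data cannot do so in general.

The coderivative criterion [17, Theorem 4.10] used in [2] requires Asplund spaces and gives the exact bound only for finite-dimensional parameters. We work instead with convexified tangent cones. Their use in viability and regularity theory is known [1, 8], and our treatment of them adapts Blackwell's steering argument [5]. Testing a first-order condition by smooth perturbations with zero derivative is an idea used by Gfrerer [11] for metric subregularity.

Section 2 collects the tools. Section 3 describes the tangent cones to graphs of normal cone mappings. Section 4 computes exact bounds for perturbed conic systems, and Section 5 derives the main results.

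## 2 Tools from Variational Analysis

All spaces are real Banach spaces, $Z\ne\{0\}$, products carry the sum norm, and $\mathbb B$ is the closed unit ball. Cones contain the origin but need not be convex. For a cone $C\subset X$, we write $C^\circ\subset X^*$ for its polar, $C^{\circ\circ}\subset X^{**}$ for the polar of $C^\circ$, and $C^\perp$ for its annihilator. The symbols $\operatorname{co}$, $\operatorname{pos}$, and $T(w;\Omega)$ denote the convex hull, the convex conic hull, and the contingent cone. We put $\operatorname{pos}\emptyset:=\{0\}$ and $\inf\emptyset:=\infty$.

A mapping $S\colon Z\rightrightarrows X$ is *Lipschitz-like* around $(\bar p,\bar x)\in\operatorname{gph}S$ with modulus $\ell$ if there are neighborhoods $U$ of $\bar p$ and $V$ of $\bar x$ such that

$$S(p)\cap V\subset S(p')+\ell\|p-p'\|\mathbb B\quad\text{for all }p,p'\in U.$$

The infimum of such $\ell$ is $\operatorname{lip}S(\bar p,\bar x)\in[0,\infty]$.

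We use three standard linear facts. The sum of a closed subspace and a finitely generated convex cone is closed. The range of a bounded operator is closed if it has finite codimension. By the Farkas lemma, if $E\subset X$ is a closed subspace and $a_1,\dots,a_n\in X^*$, then

$$\{v\in E\mid\langle a_i,v\rangle\le0,\ i=1,\dots,n\}^\circ=E^\perp+\operatorname{pos}\{a_1,\dots,a_n\}.\tag{2.1}$$

The next result is due to Robinson [19] and Borwein [6]; see also [10, Chapter 5].

**Theorem 2.1 (norm duality for convex processes).** *For every closed convex cone $\Delta\subset U\times X$,*

$$\sup_{\|u\|\le1}\inf\{\|v\|\mid(u,v)\in\Delta\}=\sup\{\|u^*\|\mid(u^*,x^*)\in\Delta^\circ,\ \|x^*\|\le1\}.$$

*The common value is finite if and only if $\Delta$ projects onto $U$.*

The following lemmas are versions of the Bishop–Phelps ordering argument and the Lyusternik–Graves iteration.

**Lemma 2.2 (continuation).** *Let $\Sigma\subset[0,1]\times X$ be closed, let $(0,x_0)\in\Sigma$, and let $\ell\ge0$. Suppose that for each $(t,x)\in\Sigma$ with $t<1$ and $\|x-x_0\|\le\ell t$ there is $(t',x')\in\Sigma$ with $t'>t$ and $\|x'-x\|\le\ell(t'-t)$. Then $(1,x_1)\in\Sigma$ for some $x_1$ with $\|x_1-x_0\|\le\ell$.*

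**Proof.** Write $(t,x)\preceq(t',x')$ if $t\le t'$ and $\|x'-x\|\le\ell(t'-t)$. Consider the points of $\Sigma$ above $(0,x_0)$. A chain of such points is a Cauchy net, and its limit is an upper bound. Zorn's lemma gives a maximal point, whose first coordinate must be $1$. △

**Lemma 2.3 (correction of approximate solutions).** *Let $\Omega\subset U\times W$ be closed, $(u_0,y_0)\in\Omega$, $y_0\in\mathcal Y\subset W$, and $\kappa>0$. Suppose that whenever $(u,y)\in\Omega$ and $y,y'\in\mathcal Y$, there is $(u',y')\in\Omega$ with $\|u'-u\|\le\kappa\|y'-y\|$. Let $h\colon u_0+\rho\mathbb B\to\mathcal Y$ be Lipschitz with constant $1/(2\kappa)$, and let $2\kappa\|h(u_0)-y_0\|\le\rho$. Then $(u,h(u))\in\Omega$ for some $u$ with $\|u-u_0\|\le2\kappa\|h(u_0)-y_0\|$.*

**Proof.** Put $y_{k+1}:=h(u_k)$ and choose $(u_{k+1},y_{k+1})\in\Omega$ with $\|u_{k+1}-u_k\|\le\kappa\|y_{k+1}-y_k\|$. By induction, this distance is at most $2^{-k}\kappa\|h(u_0)-y_0\|$. Thus the iterates stay in the ball and converge to the required point. △

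## 3 Tangents to Graphs of Normal Cone Mappings

We say that a set $\Omega$ has *finite type* if $\Omega=\mathcal L+\Omega'$, where $\mathcal L$ is a closed subspace and $\Omega'$ is a finite union of convex polyhedra in a finite-dimensional subspace.

**Proposition 3.1 (local structure of sets of finite type).** *A set $\Omega$ of finite type is closed and has the following properties.*

**(i)** *Near each $w\in\Omega$, it coincides with $w+T(w;\Omega)$.*

**(ii)** *There are finitely many cones $T(w;\Omega)$. Each has finite type and a closed convex hull.*

**(iii)** *If $h\in T(w;\Omega)$, then $T(w+th;\Omega)=T(h;T(w;\Omega))$ for all small $t>0$.*

**Proof.** Let $V\supset\Omega'$ be the finite-dimensional subspace. After projecting along $V\cap\mathcal L$, we may assume that $V\cap\mathcal L=\{0\}$. Then $\mathcal L+V$ is closed and isomorphic to $\mathcal L\times V$, so it suffices to consider $\Omega'$.

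Near each of its points, a convex polyhedron agrees with a translate of its tangent cone. This cone is finitely generated and depends only on the active constraints. Polyhedra not containing the point miss a neighborhood of it. This proves (i) and (ii). Assertion (iii) follows from (i), since $T(th;\Lambda)=T(h;\Lambda)$ for every cone $\Lambda$ and $t>0$. △

The next proposition passes from convexified tangent cones to the set itself with no loss in the constants.

**Proposition 3.2 (removal of convexification).** *Let $\Lambda$ have finite type, and let a convex set $\mathcal D$ meet $\operatorname{co}T(w;\Lambda)$ for every $w\in\Lambda$. Then $w_0+\mathcal D$ meets $\Lambda$ for every $w_0\in\Lambda$.*

**Proof.** Let $\Lambda_1,\dots,\Lambda_m$ be the tangent cones of $\Lambda$. Choose $e_j\in\mathcal D\cap\operatorname{co}\Lambda_j$ and write $e_j$ as a finite sum of vectors $h_{jk}\in\Lambda_j$. Let $V$ be the span of $w_0$ and all the $h_{jk}$. Equip $V$ with a Euclidean norm $|\cdot|$, and put $\gamma:=\max_j|e_j|$.

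Fix $n\in\mathbb N$. Given $w_s\in V$, take a nearest point $\pi_s$ of $\Lambda\cap V$. Choose $j$ with $T(\pi_s;\Lambda)=\Lambda_j$, and put $w_{s+1}:=w_s+e_j/n$. For small $t>0$ we have $\pi_s+th_{jk}\in\Lambda\cap V$. Hence $w_s-\pi_s$ has a nonpositive inner product with every $h_{jk}$, and so with $e_j$. Therefore

$$\operatorname{dist}(w_{s+1};\Lambda\cap V)^2\le|w_{s+1}-\pi_s|^2\le\operatorname{dist}(w_s;\Lambda\cap V)^2+\gamma^2/n^2.$$

Thus $w_n$ is within $\gamma/\sqrt n$ of $\Lambda\cap V$. It also belongs to the compact set $w_0+\operatorname{co}\{e_1,\dots,e_m\}\subset w_0+\mathcal D$. Letting $n\to\infty$ completes the proof. △

We now allow the polyhedron to move:

$$\Theta(p):=\{x\mid Ax=b+Dp,\ \langle x_i^*,x\rangle\le c_i+\langle d_i,p\rangle\ \text{ for }i\in I\},\tag{3.1}$$

where $D$ is a bounded operator and $d_i\in Z^*$. Let $I(p,x)$ be the set of active indices, and let

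$$\Omega:=\{(p,x,x^*)\mid x^*\in N(x;\Theta(p))\}.$$

Put $E:=\ker A$. For $J\subset Q\subset I$, define

$$N_J:=E^\perp+\operatorname{pos}\{x_i^*\mid i\in J\},$$

$$G_{Q,J}:=\{(q,v)\mid Av=Dq,\ \langle x_i^*,v\rangle\le\langle d_i,q\rangle\text{ for }i\in Q,\text{ with equality for }i\in J\}.$$

**Proposition 3.3 (tangents for moving polyhedra).** *The set $\Omega$ has finite type. For $w=(p,x,x^*)\in\Omega$ and $Q:=I(p,x)$,*

$$T(w;\Omega)=\bigcup_{J\subset Q,\ x^*\in N_J}G_{Q,J}\times(N_J+\mathbb Rx^*).\tag{3.2}$$

*Its convex hull is $\mathcal G_w\times\mathcal N_w$, where*

$$\mathcal G_w:=\sum_{J\subset Q,\ x^*\in N_J}G_{Q,J},\qquad\mathcal N_w:=N_Q+\mathbb Rx^*.$$

**Proof.** By (2.1), $N(x;\Theta(p))=N_{I(p,x)}$. Hence $\Omega=\bigcup_J\Theta_J\times N_J$, where $\Theta_J$ consists of the feasible pairs $(p,x)$ with $J\subset I(p,x)$. The subspace $G_{I,I}$ has finite codimension in $\{(q,v)\mid Av=Dq\}$. Thus $\Omega$ has finite type with $\mathcal L=G_{I,I}\times E^\perp$.

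If $w\in\Theta_J\times N_J$, the tangent cones to the two factors are $G_{Q,J}$ and $N_J+\mathbb Rx^*$. This gives (3.2). The convex hull of a finite union of convex cones is their sum, and $J=Q$ occurs in the union. The last assertion follows. △

For the fixed polyhedron (1.2), write $I(x)$ for the active indices and put

$$C_{Q,P}:=\{v\in E\mid\langle x_i^*,v\rangle\le0\text{ for }i\in Q,\text{ with equality for }i\in P\},\qquad P\subset Q.$$

The *critical cone* at $(x,x^*)\in\operatorname{gph}N(\cdot;\Theta)$ is $K(x,x^*):=T(x;\Theta)\cap\{x^*\}^\perp$. Clearly,

$$K(x,x^*)=C_{Q,P}\quad\text{if }P\subset Q=I(x)\text{ and }x^*\in E^\perp+\sum_{i\in P}\alpha_ix_i^*\text{ with all }\alpha_i>0.\tag{3.3}$$

Formula (3.2) yields the Banach space form of the reduction lemma [10, Lemma 2E.4]:

$$T\big((x,x^*);\operatorname{gph}N(\cdot;\Theta)\big)=\operatorname{gph}N(\cdot;C),\qquad C:=K(x,x^*).\tag{3.4}$$

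Indeed, $C^\circ=N_Q+\mathbb Rx^*$ by (2.1). If $x^*\in N_J$, each pair in $C_{Q,J}\times(N_J+\mathbb Rx^*)$ is therefore an orthogonal pair in $C\times C^\circ$. Conversely, take such an orthogonal pair $(v,n+sx^*)$ with $n\in N_Q$, and let $J:=\{i\in Q\mid\langle x_i^*,v\rangle=0\}$. Since $\langle n,v\rangle=\langle x^*,v\rangle=0$, both $n$ and $x^*$ lie in $N_J$. This proves (3.4).

Fix $(\bar x,\bar x^*)\in\operatorname{gph}N(\cdot;\Theta)$. Put $\bar I:=I(\bar x)$, $K:=K(\bar x,\bar x^*)$, and $\mathcal K:=\operatorname{gph}N(\cdot;K)$. A pair $(Q,P)$ with $P\subset Q\subset\bar I$ is *admissible* if $\bar x^*\in N_P$ and some $\hat v\in E$ satisfies

$$\langle x_i^*,\hat v\rangle=0\ \text{ for }i\in Q,\qquad\langle x_i^*,\hat v\rangle<0\ \text{ for }i\in\bar I\setminus Q.$$

These are the index pairs of [2, Theorem 4.1]. Let $\mathcal C$ be the family of the corresponding cones $C_{Q,P}$, and put

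$$\Pi_{Q,P}:=C_{\bar I,Q}\times(N_P+\mathbb R\bar x^*).$$

A point of $\mathcal K$ has *pattern* $(Q,P)$ if it lies in $\Pi_{Q,P}$ and the tangent cone to $\mathcal K$ there is $\operatorname{gph}N(\cdot;C_{Q,P})$.

**Proposition 3.4 (patterns of critical cones).** *Every point of $\mathcal K$ has an admissible pattern. For each admissible pair $(Q,P)$, the points with this pattern are dense in $\Pi_{Q,P}$.*

**Proof.** Let $(v,v^*)\in\mathcal K$. For small $t>0$, the point $(\bar x+tv,\bar x^*+tv^*)$ belongs to $\operatorname{gph}N(\cdot;\Theta)$. Its active set is $Q:=\{i\in\bar I\mid\langle x_i^*,v\rangle=0\}$. Along a sequence $t\downarrow0$, it has a representation (3.3) with a constant set $P$. Since $N_P$ is closed, $\bar x^*\in N_P$, and then $v^*\in N_P+\mathbb R\bar x^*$. Thus $(Q,P)$ is admissible with $\hat v=v$. It is a pattern of $(v,v^*)$ by (3.4) and Proposition 3.1(iii).

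Now let $(Q,P)$ be admissible and $(v,v^*)\in\Pi_{Q,P}$. For $\varepsilon>0$, put

$$u:=v+\varepsilon\hat v,\qquad u^*:=v^*+\varepsilon\sum_{i\in P}x_i^*.$$

For small $t>0$, the pair $(\bar x+tu,\bar x^*+tu^*)$ lies in $\operatorname{gph}N(\cdot;\Theta)$ and satisfies (3.3). Hence $(u,u^*)\in\mathcal K$ has pattern $(Q,P)$. Let $\varepsilon\downarrow0$. △

## 4 Exact Bounds for Perturbed Conic Systems

Throughout this section, $\Gamma\subset Z\times X\times W$ is a cone of finite type. Given a mapping $g\colon Z\times X\to W$ that is Lipschitz near the origin and satisfies $g(0)=0$, put

$$S_g(p):=\{x\mid(p,x,g(p,x))\in\Gamma\}.$$

The bounds $\operatorname{lip}S_g$ and $\operatorname{lip}g$ are taken at the origin. We call $g$ a *remainder* if $\operatorname{lip}g=0$, that is, if its strict derivative at the origin is zero.

For a cone $\Lambda\subset Z\times X\times W$, define

$$\lambda(\Lambda):=\sup_{\|q\|\le1}\inf\{\|v\|\mid(q,v,0)\in\Lambda\}.$$

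We call $\Lambda$ *regular* if $\operatorname{co}\Lambda$ projects onto $Z\times W$. Three finite families will be used.

* $\mathcal T$ consists of all tangent cones of $\Gamma$.
* $\mathcal A$ consists of those $\Lambda$ such that, for every $\delta>0$, we have $\Lambda=T((z,y);\Gamma)$ at some $(z,y)\in\Gamma$ with $z\in Z\times X$ and $\|y\|<\delta\|z\|$.
* $\mathcal T_g$ consists of those $\Lambda$ that equal $T((z,g(z));\Gamma)$ for points $z\in\operatorname{gph}S_g$ in every neighborhood of the origin. In particular, $\Gamma\in\mathcal T_g$.

By Proposition 3.1(iii), each of $\mathcal T$ and $\mathcal A$ contains the tangent cones of its members. By finiteness, we can fix $\delta>0$ such that

$$T((z,y);\Gamma)\in\mathcal A\quad\text{whenever }(z,y)\in\Gamma\text{ and }\|y\|<\delta\|z\|.\tag{4.1}$$

Thus $\mathcal T_g\subset\mathcal A\cup\{\Gamma\}$ if $\operatorname{lip}g<\delta$. Put $\lambda_g:=\max\{\lambda(\Lambda)\mid\Lambda\in\mathcal T_g\}$, and consider the condition

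**(R)** $S_0(q)\ne\emptyset$ for all $q\in Z$, and every $\Lambda\in\mathcal A$ is regular.

Under (R), the family $\mathcal A$ is nonempty by (4.1). By Theorem 2.1, the number

$$\lambda^\sharp:=\max\{\lambda(\operatorname{co}\Lambda)\mid\Lambda\in\mathcal A\}$$

is then finite.

**Lemma 4.1 (tangential consequence of the Lipschitz-like property).** *Let $\ell>\operatorname{lip}S_g$, and let $z\in\operatorname{gph}S_g$ be sufficiently near the origin. For each $q\in Z$ and all small $t>0$, there is $v_t$ such that*

$$\|v_t\|\le\ell t\|q\|,\qquad\big(tq,\ v_t,\ g(z+(tq,v_t))-g(z)\big)\in T((z,g(z));\Gamma).\tag{4.2}$$

*Consequently, if $\varepsilon>\operatorname{lip}g$, $\Lambda\in\mathcal T_g$, and $q\in Z$, then some $(q,v,y)\in\Lambda$ satisfies $\|v\|\le\ell\|q\|$ and $\|y\|\le\varepsilon(1+\ell)\|q\|$.*

**Proof.** Combine the Lipschitz-like inclusion with Proposition 3.1(i) to get (4.2). For the last assertion, choose $z$ with tangent cone $\Lambda$ in an open ball where $g$ is $\varepsilon$-Lipschitz, and divide by $t$. △

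**Lemma 4.2 (uniform solvability).** *Assume (R). Then $\lambda(\Lambda)\le\lambda^\sharp$ for all $\Lambda\in\mathcal A\cup\{\Gamma\}$. Moreover, there is $\kappa>0$ such that*

$$(q,v,y)\in\Lambda\ \Longrightarrow\ (q,v',y')\in\Lambda\ \text{ for some }v'\text{ with }\|v'-v\|\le\kappa\|y'-y\|\tag{4.3}$$

*in each of the following cases: $\Lambda\in\mathcal A$ and $y'\in W$ is arbitrary; or $\Lambda=\Gamma$ and $\|y\|,\|y'\|<\delta\|q\|$.*

**Proof.** Let $\ell>\lambda^\sharp$. By Theorem 2.1, there is $\kappa>0$ such that, for all $q$ and $\eta$, each of the convex sets

$$\{q\}\times\ell\|q\|\mathbb B\times\{0\},\qquad\{0\}\times\kappa\|\eta\|\mathbb B\times\{\eta\}$$

meets the convex hull of every member of $\mathcal A$. Proposition 3.2 now gives both assertions for $\Lambda\in\mathcal A$.

For (4.3) with $\Lambda=\Gamma$, apply Lemma 2.2 to

$$\Sigma:=\{(t,x)\mid(q,x,y+t(y'-y))\in\Gamma\},\qquad x_0:=v.$$

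By (4.1), the tangent cone to $\Gamma$ at each of these triples belongs to $\mathcal A$. It therefore contains some $(0,u,y'-y)$ with $\|u\|\le\kappa\|y'-y\|$. Proposition 3.1(i) supplies the required local step.

Finally, take $q\ne0$, $v\in S_0(q)$, and $s>0$. Apply Lemma 2.2 to $\Sigma:=\{(t,x)\mid x\in S_0((s+t)q)\}$ with $x_0:=sv$. The relevant tangent cones again belong to $\mathcal A$, so local steps of slope $\ell\|q\|$ exist. We obtain $x_1\in S_0((1+s)q)$ with $\|x_1\|\le s\|v\|+\ell\|q\|$. Divide by $1+s$, and let $s\downarrow0$ and $\ell\downarrow\lambda^\sharp$. This gives $\lambda(\Gamma)\le\lambda^\sharp$. △

**Theorem 4.3 (exact bound for a given perturbation).**

**(i)** *The equality $\operatorname{lip}S_0=\lambda_0$ always holds.*

**(ii)** *Under (R), there are $c,\varepsilon_0>0$ such that $|\operatorname{lip}S_g-\lambda_g|\le c\operatorname{lip}g$ whenever $\operatorname{lip}g<\varepsilon_0$.*

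**(iii)** *Under (R), every remainder $g$ satisfies $\operatorname{lip}S_0\le\operatorname{lip}S_g=\lambda_g\le\lambda^\sharp$.*

**Proof.** We begin with (ii). Put

$$\beta:=\lambda^\sharp+3,\qquad c:=2\kappa\beta,\qquad\varepsilon_0:=\min\{1/c,\ \delta/\beta\},$$

and let $\operatorname{lip}g<\varepsilon<\varepsilon_0$. Lemma 4.2 gives $\lambda_g\le\lambda^\sharp$. Take $\ell\in(\lambda_g,\lambda^\sharp+1)$ and put $\ell':=\ell+c\varepsilon$, so that $1+\ell'<\beta$. Choose $r>0$ such that $g$ is $\varepsilon$-Lipschitz on $r\mathbb B$ and

$$T((z,g(z));\Gamma)\in\mathcal T_g\quad\text{for all }z\in\operatorname{gph}S_g\cap r\mathbb B.$$

Fix $z=(p,x)\in\operatorname{gph}S_g$ with $\|z\|<r$, and let $\Lambda$ be this tangent cone. Given a small $q\ne0$, choose $(q,v_0,0)\in\Lambda$ with $\|v_0\|\le\ell\|q\|$. On the ball $v_0+c\varepsilon\|q\|\mathbb B$, the mapping

$$h(v):=g(p+q,x+v)-g(p,x)$$

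is $\varepsilon$-Lipschitz and satisfies $\|h(v)\|\le\varepsilon\beta\|q\|<\delta\|q\|$. By (4.3), Lemma 2.3 applies to $\{(v,y)\mid(q,v,y)\in\Lambda\}$ with $\mathcal Y:=\{y\mid\|y\|<\delta\|q\|\}$. It yields $v$ with $(q,v,h(v))\in\Lambda$ and $\|v\|\le\ell'\|q\|$. For $q$ small enough, Proposition 3.1(i) then gives

$$x+v\in S_g(p+q),\qquad\|v\|\le\ell'\|q\|.\tag{4.4}$$

Now take $p,p'$, and $x\in S_g(p)$ with norms less than $r/(2+2\ell')$. Apply Lemma 2.2, with initial point $x$ and slope $\ell'\|p'-p\|$, to

$$\Sigma:=\{(t,u)\mid(p+t(p'-p),u)\in\operatorname{gph}S_g\cap r\mathbb B\}.$$

All points at which a step is needed lie in the interior of $r\mathbb B$, so (4.4) provides it. Hence $S_g$ is Lipschitz-like with modulus $\ell'$, and

$$\operatorname{lip}S_g\le\lambda_g+c\varepsilon<\lambda^\sharp+1.$$

For the reverse estimate, let $\ell\in(\operatorname{lip}S_g,\lambda^\sharp+1)$, $\Lambda\in\mathcal T_g$, and $q\ne0$. Lemma 4.1 gives $(q,v,y)\in\Lambda$ with $\|v\|\le\ell\|q\|$ and $\|y\|\le\varepsilon\beta\|q\|<\delta\|q\|$. Using (4.3) with $y'=0$, we get $\lambda(\Lambda)\le\ell+\kappa\beta\varepsilon$. Letting $\ell\downarrow\operatorname{lip}S_g$ and $\varepsilon\downarrow\operatorname{lip}g$ proves (ii).

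If $g=0$, no correction is needed. For any $\ell'>\lambda_0$, the step (4.4) follows directly from Proposition 3.1(i), and (4.2) gives the reverse estimate. This proves (i) without (R).

In (iii), it remains to show that $\lambda(\Lambda)\le\ell$ whenever $\Lambda\in\mathcal T_0$ and $\ell>\operatorname{lip}S_g$. For $\Lambda=\Gamma$, this follows from (ii). Otherwise $\Lambda=T((p,x,0);\Gamma)$ for some $(p,x)\ne0$, and so $\Lambda\in\mathcal A$.

Put $g_t(z):=g(tz)/t$. On bounded sets, both $g_t$ and its Lipschitz constant tend uniformly to zero as $t\downarrow0$. Lemma 2.3 and (4.3) give $u_t\to0$ with $(0,u_t,g_t(p,x+u_t))\in\Lambda$. Hence $t(x+u_t)\in S_g(tp)$ for small $t$.

Fix a sufficiently small $q$. The Lipschitz-like property gives $v_t$ with

$$\|v_t\|\le\ell\|q\|,\qquad t(x+u_t+v_t)\in S_g(t(p+q)).$$

By Proposition 3.1(i), $(q,u_t+v_t,y_t)\in\Lambda$, where $y_t:=g_t(p+q,x+u_t+v_t)\to0$. Applying (4.3) and letting $t\downarrow0$ yields $\inf\{\|v\|\mid(q,v,0)\in\Lambda\}\le\ell\|q\|$. Homogeneity completes the proof. △

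We next show that $\lambda^\sharp$ is attained. The construction uses only linear functionals, so it needs no smoothness of the norms. Put $\tau_k:=8^{-2k^2}$ and $\varepsilon_k:=2^{-k}\tau_k^k$ for $k\ge1$.

**Lemma 4.4 (smooth interpolation).** *Let $\Lambda\in\mathcal A$, and let $H_k\colon Z\times X\to W$ be linear operators with $\|H_k\|\le\varepsilon_k$. There are a $C^\infty$ mapping $g$, vanishing at the origin with all its derivatives, and points $z_k\in\operatorname{gph}S_g$ such that*

$$z_k\to0,\qquad T((z_k,g(z_k));\Gamma)=\Lambda,\qquad\nabla g(z_k)=H_k.$$

**Proof.** Choose $(\hat z_k,\hat y_k)\in\Gamma$ with tangent cone $\Lambda$, $\|\hat z_k\|=1$, and $\|\hat y_k\|\le\varepsilon_k$. Choose functionals $\xi_k$ with $\|\xi_k\|=\langle\xi_k,\hat z_k\rangle=1$.

We select $t_k$ inductively among the $k$ numbers $8^{-n}$ with $k^2\le n<k^2+k$, and put $z_k:=t_k\hat z_k$. The corresponding intervals $[t/2,2t]$ are pairwise disjoint. We can therefore arrange that $[t_k/2,2t_k]$ contains none of the $k-1$ numbers $\langle\xi_k,z_j\rangle$ with $j<k$. Note that $t_k\ge\tau_k$ and $t_{k+1}\le t_k/8$.

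Take $\varphi\in C^\infty(\mathbb R)$ supported in $[1/2,2]$ and equal to $1$ near $1$. Define

$$g_k(z):=\varphi\big(\langle\xi_k,z\rangle/t_k\big)\big(t_k\hat y_k+H_k(z-z_k)\big).$$

This mapping vanishes near the origin and near each $z_j$ with $j\ne k$. It also satisfies $g_k(z_k)=t_k\hat y_k$ and $\nabla g_k(z_k)=H_k$.

For $k\ge n$, its $n$th derivative on $\rho\mathbb B$ is bounded by $c(n,\rho)\varepsilon_k\tau_k^{-n}\le c(n,\rho)2^{-k}$. Thus $g:=\sum_kg_k$ converges with all derivatives uniformly on bounded sets and has the stated properties. △

**Theorem 4.5 (greatest exact bound).** *There is a $C^\infty$ remainder $g$, with all derivatives zero at the origin, such that $\operatorname{lip}S_g=\lambda^\sharp$ if (R) holds and $\operatorname{lip}S_g=\infty$ if (R) fails.*

**Proof.** Suppose that (R) holds. Apply Lemma 4.4 with $H_k=0$ to a cone $\Lambda$ attaining $\lambda^\sharp$. Then $\Lambda\in\mathcal T_g$, and Theorem 4.3 gives

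$$\lambda^\sharp\ge\operatorname{lip}S_g\ge\lambda(\Lambda)\ge\lambda(\operatorname{co}\Lambda)=\lambda^\sharp.$$

If $S_0(q)=\emptyset$ for some $q$, then $S_0(tq)=\emptyset$ for all $t>0$, and $g=0$ works.

In the remaining case, some $\Lambda\in\mathcal A$ is not regular. Theorem 2.1 provides $(p_k^*,u_k^*,y_k^*)\in\Lambda^\circ$ with

$$\|p_k^*\|+\|y_k^*\|=1,\qquad\|u_k^*\|\le\varepsilon_k/k.$$

Choose unit functionals $\zeta_k\in Z^*$ with $p_k^*=\|p_k^*\|\zeta_k$. Choose $\eta_k\in\varepsilon_k\mathbb B$ with $\langle y_k^*,\eta_k\rangle\ge\varepsilon_k\|y_k^*\|/2$. Apply Lemma 4.4 with $H_k(q,v):=\langle\zeta_k,q\rangle\eta_k$.

Assume that $\operatorname{lip}S_g<\ell<\infty$. For large $k$ and any unit vector $q$, apply $(p_k^*,u_k^*,y_k^*)$ to the triple (4.2) at $z_k$. Dividing by $t$ and letting $t\downarrow0$ gives

$$\big(\|p_k^*\|+\langle y_k^*,\eta_k\rangle\big)\langle\zeta_k,q\rangle\le\ell\|u_k^*\|.$$

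Taking the supremum over $q$, we obtain $\varepsilon_k/2\le\ell\varepsilon_k/k$. This is false for $k>2\ell$. △

**Theorem 4.6 (exact bound under nondegeneracy).** *Suppose that a closed subspace $\mathcal L$ satisfies $\Gamma+\mathcal L=\Gamma$ and projects onto $W$. Then every remainder $g$ satisfies*

$$\operatorname{lip}S_g=\max\{\lambda(\operatorname{co}\Lambda)\mid\Lambda\in\mathcal T\}.\tag{4.5}$$

*This value is finite if and only if all cones in $\mathcal T$ are regular.*

**Proof.** By the open mapping theorem, there is $\kappa>0$ such that each $y\in W$ extends to some $(z,y)\in\mathcal L$ with $\|z\|\le\kappa\|y\|$. Given $w\in\Gamma$ and a small $t>0$, apply Lemma 2.3 to $tw+\mathcal L$ with $h=g$ and initial point $tw$. We obtain $(z_t,g(z_t))\in tw+\mathcal L$ with $z_t\to0$. The tangent cone to $\Gamma$ at this point is $T(w;\Gamma)$. Hence $\mathcal T_g=\mathcal T$.

Suppose that $\operatorname{lip}S_g<\ell<\infty$. Let $\Lambda\in\mathcal T$ and $(p^*,x^*,y^*)\in\Lambda^\circ$. Lemma 4.1, with $\varepsilon\downarrow0$, gives $\|p^*\|\le\ell\|x^*\|$. Since $\mathcal L\subset\Lambda$, the triple annihilates $\mathcal L$, and so $\|y^*\|\le\kappa\max\{\|p^*\|,\|x^*\|\}$. By Theorem 2.1, $\Lambda$ is regular.

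Conversely, suppose that all cones in $\mathcal T$ are regular. Then the right side of (4.5) is finite. By Proposition 3.2, it majorizes $\lambda(\Lambda)$ for each $\Lambda\in\mathcal T$, including $\Gamma$. Thus (R) holds. Since $\lambda(\Lambda)\ge\lambda(\operatorname{co}\Lambda)$, Theorem 4.3(iii) gives (4.5).

Finally, if $\lambda(\operatorname{co}\Lambda)<\infty$, the projection of $\operatorname{co}\Lambda$ to $Z\times W$ contains $Z\times\{0\}$. As $\mathcal L\subset\operatorname{co}\Lambda$, this projection is all of $Z\times W$. So both sides of (4.5) are infinite when some cone is not regular. △

## 5 Lipschitzian Stability and Exact Bounds for Variational Inequalities

Throughout this section, $(\bar p,\bar x)\in\operatorname{gph}S$, and $f$ is strictly differentiable at this point with partial derivatives $B$ and $M$. Put $\bar x^*:=-f(\bar p,\bar x)$ and use the notation of Section 3. Define the remainder

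$$g(q,v):=f(\bar p+q,\bar x+v)-f(\bar p,\bar x)-Bq-Mv$$

and the linear involution $\Phi(q,v,y):=(q,v,-Bq-Mv-y)$ of $Z\times X\times X^*$. For $C\in\mathcal C$, let

$$\Lambda_C:=\Phi\big(Z\times\operatorname{gph}N(\cdot;C)\big),\qquad\Gamma:=\Lambda_K.$$

By Propositions 3.1 and 3.3 and formula (3.4), the cone $\Gamma$ has finite type, and $\operatorname{gph}S$ coincides with $(\bar p,\bar x)+\operatorname{gph}S_g$ near $(\bar p,\bar x)$. Proposition 3.4 gives $\mathcal T=\{\Lambda_C\mid C\in\mathcal C\}$.

Since $\operatorname{co}\operatorname{gph}N(\cdot;C)=C\times C^\circ$, the numbers $\lambda(\Lambda_C)$ and $\lambda(\operatorname{co}\Lambda_C)$ are, respectively,

$$\mu(C):=\sup_{\|q\|\le1}\inf\{\|v\|\mid0\in Bq+Mv+N(v;C)\},\tag{5.1}$$

$$\sigma(C):=\sup_{\|q\|\le1}\inf\{\|v\|\mid v\in C,\ -Bq-Mv\in C^\circ\}.\tag{5.2}$$

Our criteria involve the *finite-codimension condition*

$$\dim\big(X^*/(M(E)+E^\perp)\big)<\infty\tag{5.3}$$

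and, for $C\in\mathcal C$, the *kernel condition*

$$\big[u\in C^{\circ\circ},\ M^*u\in C^\circ\big]\ \Longrightarrow\ u=0.\tag{5.4}$$

Here $M^*\colon X^{**}\to X^*$. Put $L_0:=C_{\bar I,\bar I}$ and $\mathcal M:=M(L_0)+E^\perp$. As $L_0$ has finite codimension in $E$, condition (5.3) holds exactly when $\mathcal M$ has finite codimension. In that case $\mathcal M$ is closed, being an operator range.

**Proposition 5.1 (regular critical cones).** *For $C\in\mathcal C$, the following are equivalent: $\Lambda_C$ is regular; $M(C)+C^\circ=X^*$; both (5.3) and (5.4) hold. In this case,*

$$\sigma(C)=\sup\{\|B^*u\|\mid u\in C^{\circ\circ},\ \operatorname{dist}(M^*u;C^\circ)\le1\}.\tag{5.5}$$

**Proof.** The first equivalence follows from the definitions. The cone $C$ is the sum of $L_0$ and a finitely generated cone, and $C^\circ$ is the sum of $E^\perp$ and such a cone. Hence $M(C)+C^\circ$ is the sum of $\mathcal M$ and a finitely generated cone. If it equals $X^*$, then (5.3) holds. Under (5.3) it is closed, so it equals $X^*$ exactly when its polar is trivial. This is (5.4).

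A direct computation gives

$$\Lambda_C^\circ=\{(-B^*u,x^*,-u)\mid u\in C^{\circ\circ},\ x^*+M^*u\in C^\circ\}.$$

Thus the right side of (5.5) equals

$$s:=\sup\{\|p^*\|\mid(p^*,x^*,y^*)\in\Lambda_C^\circ,\ \|x^*\|\le1\}.$$

Applying these triples to $(q,v,0)\in\operatorname{co}\Lambda_C$ shows that $s\le\sigma(C)$. By regularity and Theorem 2.1, their components $y^*$ are bounded by some $\kappa$. Apply Theorem 2.1 again, now with the norm $\|q\|+\alpha\|y\|$ on $Z\times X^*$. It gives $\sigma(C)\le\max\{s,\kappa/\alpha\}$. Let $\alpha\to\infty$. △

Let $\mathcal C^\sharp$ consist of the cones $C_{Q,P}$ of those admissible pairs for which

$$(v,-Bq-Mv)\in\Pi_{Q,P}\quad\text{for some }(q,v)\ne(0,0).$$

The family $\mathcal A$ was defined through approximate solutions. Under (5.3), exact solutions suffice.

**Proposition 5.2 (approximate and exact directions).** *If (5.3) holds, then $\mathcal A=\{\Lambda_C\mid C\in\mathcal C^\sharp\}$.*

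**Proof.** The inclusion "$\supset$" follows from the density assertion of Proposition 3.4.

Let $\Lambda\in\mathcal A$. There are $(q_k,v_k,y_k)\in\Gamma$ with tangent cone $\Lambda$ such that $\|(q_k,v_k)\|=1$ and $y_k\to0$. Put $v_k^*:=-Bq_k-Mv_k-y_k$. Passing to a subsequence, we may assume that all $(v_k,v_k^*)$ have the same admissible pattern $(Q,P)$. Then $\Lambda=\Lambda_{C_{Q,P}}$.

Consider the operator

$$\Psi\colon Z\times L_0\to X^*/E^\perp,\qquad\Psi(q,v):=[Bq+Mv].$$

By (5.3), its range has finite codimension and is closed. If $\Psi$ is not injective, then $C_{Q,P}\in\mathcal C^\sharp$ because $L_0\times E^\perp\subset\Pi_{Q,P}$.

Otherwise $\Psi$ is bounded below. Write $v_k=l_k+e_k$, where $l_k\in L_0$ and $e_k$ lies in a fixed finite-dimensional complement of $L_0$ in $E$. The sequences $e_k$ and $[v_k^*]$ are bounded and lie in finite-dimensional spaces, so we may assume that they converge. Then $\Psi(q_k,l_k)=-[Me_k+v_k^*+y_k]$ converges. Hence $(q_k,v_k)$ converges to a unit vector $(q,v)$. Since $\Pi_{Q,P}$ is closed, it contains $(v,-Bq-Mv)$. △

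We now reach the first main result.

**Theorem 5.3 (Lipschitzian stability and exact bound under nondegeneracy).** *Let $X$ and $Z$ be Banach spaces, let $\Theta$ be any generalized polyhedron (1.2), and let $f$ be strictly differentiable at $(\bar p,\bar x)\in\operatorname{gph}S$. Assume that*

$$B(Z)+M\big(K\cap(-K)\big)+K^\perp=X^*,\tag{5.6}$$

*as is the case when $B$ is surjective. Then the following are equivalent.*

**(a)** *$S$ is Lipschitz-like around $(\bar p,\bar x)$.*

**(b)** *$M(C)+C^\circ=X^*$ for every $C\in\mathcal C$.*

**(c)** *Condition (5.3) holds, and (5.4) holds for every $C\in\mathcal C$.*

*When they hold,*

$$\operatorname{lip}S(\bar p,\bar x)=\max_{C\in\mathcal C}\sigma(C)=\max_{C\in\mathcal C}\ \sup\{\|B^*u\|\mid u\in C^{\circ\circ},\ \operatorname{dist}(M^*u;C^\circ)\le1\}.\tag{5.7}$$

**Proof.** The closed subspace $\mathcal L:=\Phi\big(Z\times(K\cap(-K))\times K^\perp\big)$ satisfies $\Gamma+\mathcal L=\Gamma$. By (5.6), it projects onto the last factor $X^*$. Apply Theorem 4.6 and Proposition 5.1. △

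**Remark 5.4 (comparison with the reflexive theory).** Let $X$ be reflexive. Then $C^{\circ\circ}=C$, and (5.4) becomes criterion (5.2) of [2] after replacing $u$ by $-u$.

Define $M_E\colon E\to E^*$ by $M_Ev:=(Mv)|_E$. Kernel well-posedness [2, Definition 5.4] concerns a certain closed subspace of finite codimension in $E$. It requires every weakly null sequence $x_k$ in that subspace with $M_E^*x_k\to0$ to converge in norm. By reflexivity, this says that every bounded sequence there with $M_E^*x_k\to0$ has a convergent subsequence. Equivalently, $M_E^*$ has finite-dimensional kernel and closed range, which is (5.3). Thus, for surjective $B$, kernel well-posedness is necessary for the Lipschitz-like property.

Formula (5.7) turns the coderivative lower estimate of [2, Theorem 5.7] into an equality. In this comparison we use the normalization $\|x^*\|\le1$ prescribed by (2.14) of [2]. The expression $\|\nabla_xf(\bar p,\bar x)^*u+x^*\|\le1$ printed in (5.20) there appears to be a misprint.

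We next drop nondegeneracy. Let $\mathcal C_f$ be the family of cones that occur as $K(x,-f(p,x))$ at points $(p,x)\in\operatorname{gph}S$ in every neighborhood of $(\bar p,\bar x)$. Let $S^{\rm aff}$ be the solution map obtained by replacing $f$ with its affine approximation at $(\bar p,\bar x)$.

**Theorem 5.5 (exact bounds for arbitrary parameterizations).** *Let $X$ and $Z$ be Banach spaces, let $\Theta$ be any generalized polyhedron (1.2), and let $f$ be strictly differentiable at $(\bar p,\bar x)\in\operatorname{gph}S$. Consider the conditions:*

**(C1)** *the finite-codimension condition (5.3) holds;*

**(C2)** *the inclusion $0\in Bq+Mv+N(v;K)$ has a solution $v$ for every $q\in Z$;*

**(C3)** *the kernel condition (5.4) holds for every $C\in\mathcal C^\sharp$.*

*Then the following assertions hold.*

**(i)** *Under (C1)–(C3), the mapping $S$ is Lipschitz-like around $(\bar p,\bar x)$, and*

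$$\operatorname{lip}S(\bar p,\bar x)=\max_{C\in\mathcal C_f}\mu(C),\tag{5.8}$$

$$\operatorname{lip}S^{\rm aff}(\bar p,\bar x)\le\operatorname{lip}S(\bar p,\bar x)\le\max_{C\in\mathcal C^\sharp}\sigma(C)<\infty.\tag{5.9}$$

**(ii)** *There is a $C^\infty$ mapping $\tilde f$ with the same value and derivative as $f$ at $(\bar p,\bar x)$, and with all higher derivatives zero there, that has the following property. If (C1)–(C3) hold, its solution map attains the upper bound in (5.9). If one of them fails, its solution map is not Lipschitz-like around $(\bar p,\bar x)$.*

**(iii)** *If $f$ is affine, then (5.8) holds in $[0,\infty]$ without (C1)–(C3).*

**Proof.** By Propositions 5.1 and 5.2, conditions (C1)–(C3) imply (R). Conversely, (R) includes (C2) and makes $\mathcal A$ nonempty. Some $\Lambda_C$ is then regular, which gives (C1) by Proposition 5.1. The two propositions now give (C3).

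Thus (C1)–(C3) are equivalent to (R), and under them $\lambda^\sharp=\max_{C\in\mathcal C^\sharp}\sigma(C)$. By (3.4), $\mathcal T_g=\{\Lambda_C\mid C\in\mathcal C_f\}$. Assertions (i) and (iii) follow from Theorem 4.3. For (ii), add the remainder from Theorem 4.5, translated to $(\bar p,\bar x)$, to the affine approximation of $f$. △

Under (C1)–(C3), the exact bound therefore takes only finitely many values as $f$ varies with fixed first-order data. Both ends of (5.9) are among these values. For infinite-dimensional parameters, the conditions do not involve $B$ at all.

**Corollary 5.6 (infinite-dimensional parameter spaces).** *If $\dim Z=\infty$, then (C1)–(C3) are equivalent to condition (c) of Theorem 5.3, whatever the operator $B$. When they hold, the upper bound in (5.9) equals the right side of (5.7).*

**Proof.** Under (5.3), the subspace $\mathcal M$ has finite codimension, so $Bq\in\mathcal M$ for some $q\ne0$. Hence $(v,-Bq-Mv)\in L_0\times E^\perp$ for some $v$, and $\mathcal C^\sharp=\mathcal C$. It remains to derive (C2) from (c). By Proposition 5.1, all tangent cones of $\Gamma$ are regular. Apply Proposition 3.2 with $w_0=0$ and $\mathcal D=\{q\}\times X\times\{0\}$. △

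**Example 5.7 (dependence on the nonlinear remainder).**

**(i)** Let $X=Z=\mathbb R^2$ be Euclidean and $\Theta=\mathbb R^2_+$. At the origin, consider $f(p,x)=x-(p_1+sp_2^2,\,-p_1)$ with $s\in\{0,1\}$. Since $M$ is the identity, (C1)–(C3) hold, and

$$S(p)=\big\{\big((p_1+sp_2^2)_+,\ (-p_1)_+\big)\big\}.$$

For $s=0$, the exact bound is $1$. For $s=1$, both components are positive on the region $-p_2^2<p_1<0$, and the exact bound is $\sqrt2$. The first-order data agree in the two cases, so the ends of (5.9) can differ.

**(ii)** Let $X=Z=\Theta=\ell_2$ and $f(p,x)=M(x-p)$, where $M=\operatorname{diag}(1/k)$. Then $S(p)=\{p\}$, and (C2) and (C3) hold. Condition (C1) fails because the range of $M$ is not closed. By Theorem 5.5(ii), a $C^\infty$ perturbation with all derivatives zero at the origin destroys the Lipschitz-like property.

We close with moving polyhedra. Let $S$ now be the solution map of

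$$0\in f(p,x)+N(x;\Theta(p)),$$

with $\Theta(p)$ from (3.1). Put $\bar w:=(\bar p,\bar x,\bar x^*)$ and $\bar I:=I(\bar p,\bar x)$. Let $O$ be an open neighborhood of $\bar w$ in which $\Omega$ coincides with $\bar w+T(\bar w;\Omega)$. Proposition 3.3 associates only finitely many pairs $(\mathcal G_w,\mathcal N_w)$ with the points $w\in\Omega\cap O$.

**Theorem 5.8 (exact bound for moving generalized polyhedra).** *Let $X$ and $Z$ be Banach spaces, let $f$ be strictly differentiable at $(\bar p,\bar x)\in\operatorname{gph}S$, and assume that*

$$\{Bq+Mv\mid(q,v)\in G_{\bar I,\bar I}\}+E^\perp=X^*.\tag{5.10}$$

*Then $S$ is Lipschitz-like around $(\bar p,\bar x)$ if and only if the system*

$$(q,v)\in\mathcal G_w,\qquad y-Mv\in\mathcal N_w$$

*has a solution $v$ for every $w\in\Omega\cap O$ and every $(q,y)\in Z\times X^*$. Moreover,*

$$\operatorname{lip}S(\bar p,\bar x)=\max_{w\in\Omega\cap O}\ \sup_{\|q\|\le1}\ \inf\{\|v\|\mid(q,v)\in\mathcal G_w,\ -Bq-Mv\in\mathcal N_w\}.$$

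**Proof.** Take $\Gamma:=\Phi(T(\bar w;\Omega))$ and the same remainder $g$ as before. Near the reference point, $\operatorname{gph}S$ is a translate of $\operatorname{gph}S_g$. By Propositions 3.1 and 3.3, the convex hulls of the tangent cones of $\Gamma$ are exactly the cones $\Phi(\mathcal G_w\times\mathcal N_w)$ with $w\in\Omega\cap O$. Regularity of these cones is the stated solvability condition.

By (3.2), the closed subspace $\mathcal L:=\Phi(G_{\bar I,\bar I}\times E^\perp)$ satisfies $\Gamma+\mathcal L=\Gamma$. By (5.10), it projects onto the last factor $X^*$. Theorem 4.6 completes the proof. △

Condition (5.10) holds, in particular, when $p=(p_1,p_2)$, the polyhedron depends only on $p_2$, and $\nabla_{p_1}f(\bar p,\bar x)$ is surjective. If (5.10) fails, Theorems 4.3 and 4.5 still apply to the cone $\Gamma$ used in the proof.
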